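\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wz}{\langle z\rangle^{\rho}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Nonparametric Generalized Network Tomography:\\ Identifiability and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized network tomography seeks the distributions of independent link delays when each path can only be sampled on its own. Thoppe's scheme for this problem assumes generalized hyperexponential delays with known rates, together with an unproved separation condition. We remove the parametric model and the condition. If the moment generating functions of the links are meromorphic, grow more slowly than those of Poisson laws and share no zero or pole, then the path marginals determine the link distributions whenever the path-link matrix has distinct nonzero columns. They also determine the matrix. The conditions on the matrix and on the growth are sharp. Under a quantitative form of these assumptions, which is generic, we find the minimax Wasserstein risk up to constants for every such matrix that lacks full column rank. For transforms of exponential type with an atom at zero, it is $\log\log L/\log L$ with $L$ samples per path. For rational transforms, an explicit algorithm attains error $L^{-1/2}$ without knowing the rates or the orders. We also show that, with three or more exponential stages, the earlier separation condition fails for generic weights as soon as two paths share two links.
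\end{abstract}

\section{Introduction}
The delay along a path of a network is easy to measure, while the delays on its links usually are not. Network tomography tries to deduce the latter from the former. In the standard model, $Y=AX$, where $X$ is a vector of independent non-negative link delays and $A$ is a binary path-link matrix. The same model arises in the estimation of traffic demands \cite{Vardi}. The difficulty is that $A$ typically has more columns than rows.

Work on this model can be divided according to what is observed. In the first group, multicast or closely spaced probes give access to the joint distribution of several components of $Y$, e.g.\ \cite{LoPresti,Lawrence,Chen}. Here there is a nonparametric theory, descended from Kotlarski's lemma \cite{Kotlarski}. In particular, Chen, Cao and Bu \cite{Chen} identify the link distributions up to shifts under mild assumptions. These arguments depend on the correlation between paths.

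In the second group, only the marginal distribution of each $Y_i$ is available. Xia and Tse \cite{Xia} studied inference from route delays when the link delays are exponential or mixtures of exponentials. Thoppe \cite{Thoppe} named the problem generalized network tomography (GNT) and gave the result closest to ours. It covers matrices with distinct nonzero columns, which he calls $1$-identifiable, and generalized hyperexponential (GH) link distributions. It has three limitations. The exponential rates must be known and common to all links. The weights must lie in an open dense set that is not described. Finally, the spurious solutions of the polynomial system of one path must not occur among the solutions for another, a condition that is supported there only by simulations. GH distributions are dense among all non-negative distributions, but density alone says nothing about identifiability outside the model. We know of no nonparametric identifiability theorem or minimax rate for GNT with a rank-deficient matrix.

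We prove such results here. Call the links \emph{coprime} if no two of their moment generating functions (MGFs) have a zero or pole at the same point of the complex plane.
\begin{enumerate}[i)]
\item \emph{Identifiability} (Theorem~\ref{thm:id}). We work in a class that contains all GH and phase-type distributions, and all distributions whose support starts at zero and whose tails are lighter than Poisson. In this class, the path marginals determine coprime links if and only if $A$ is $1$-identifiable. The matrix $A$ need not be known. The result becomes false if Poisson growth is admitted.
\item \emph{Optimal rates} (Theorem~\ref{thm:rate}). For quantitatively coprime MGFs of order $\rho$ that decay no faster than $t^{-\kappa}$, the minimax Wasserstein risk with $L$ samples per path is of order
\[
\frac{(1+\kappa\log\log L)\log\log L}{(\log L)^{1/\rho}}
\]
for every $1$-identifiable $A$ that lacks full column rank. A single estimator is consistent on all these classes.
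\item \emph{Rational MGFs} (Theorem~\ref{thm:rat} and Proposition~\ref{prop:eps}). Eigenvalue computations and univariate root finding give error $O_P(L^{-1/2})$ with unknown rates and orders. This covers the model of \cite{Thoppe} for every $1$-identifiable matrix and all weights outside an explicit null set. By contrast, the separation condition of \cite{Thoppe} already fails on the binary tree with four leaves.
\end{enumerate}

The guiding idea is to match individual zeros and poles across paths, where \cite{Thoppe} matches whole weight vectors. For exponential links, whose MGFs have a single pole, the two coincide \cite[\S5]{Thoppe}. Several other ingredients come from earlier work. Coprimality is the classical condition in blind multichannel identification \cite{Xu}. Its quantitative form, and the construction of Bezout identities from it, are due to H\"ormander \cite{Hormander}; see \cite{BY} for their use in deconvolution. The Poisson growth threshold is the one in Ostrovskii's extension of the Marcinkiewicz theorem \cite{LO}. Analytic continuation leads to similar logarithmic rates in the deconvolution problems of \cite{Meister,Gassiat}.

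Section~\ref{sec:model} sets up the problem. Section~\ref{sec:class} studies our class of distributions and shows that coprimality is generic. Section~\ref{sec:scheme} proves identifiability and the optimal rates, and Section~\ref{sec:rat} treats rational MGFs. Sections~\ref{sec:ex} and~\ref{sec:disc} contain examples and a discussion. The longer proofs are in the appendices.

\section{Model and Problem Description}\label{sec:model}
We write $[n]=\{1,\dots,n\}$, $\langle z\rangle=1+|z|$, $\D_R=\{z\in\mathbb{C}:|z|\le R\}$ and $\D_R^+=\D_R\cap\{\Re z\ge0\}$. As in \cite{Thoppe}, the MGF of a non-negative random variable $X$ is $M(z)=\mathbb{E}e^{-zX}$, so $|M(z)|\le1$ for $\Re z\ge0$. The Nevanlinna characteristic of a meromorphic function $M$ is denoted by $T(r,M)$; see \cite{Hayman}.

Let $X_1,\dots,X_N$ be independent and non-negative, with cumulative distribution functions (CDFs) $\bF=(F_1,\dots,F_N)$ and MGFs $M_1,\dots,M_N$. Let $A\in\{0,1\}^{m\times N}$ and $Y=AX$, and put $p_i=\{j:a_{ij}=1\}$ and $N_i=|p_i|$. The CDFs of $Y_1,\dots,Y_m$ are $\bG=(G_1,\dots,G_m)$, and their MGFs are
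\begin{equation}\label{eq:prod}
M_{Y_i}=\prod_{j\in p_i}M_j .
\end{equation}
For each $i$ we observe $L$ IID samples of $Y_i$, and we wish to estimate $\bF$. Errors are measured in the Wasserstein distance
\[
\|\bF-\tilde\bF\|=\max_j\int_0^\infty|F_j(u)-\tilde F_j(u)|\,du,
\]
and likewise for $\bG$. A tilde always marks the objects attached to a second tuple $\tilde\bF$.

\begin{definition}[\cite{Thoppe}]
The matrix $A$ is $k$-identifiable if any $2k$ or fewer of its columns are linearly independent.
\end{definition}

For $k=1$, this means that the columns are nonzero and distinct.

\begin{definition}
A CDF $F$ on $[0,\infty)$ belongs to $\mathcal F$ if $F(u)>0$ for all $u>0$ and its MGF extends to a meromorphic function on $\mathbb{C}$ with $\log^+T(r,M)=o(r)$.
\end{definition}

The first requirement fixes the location of each delay, as is usual in delay tomography.

The model of \cite{Thoppe} has known rates $\lambda_n>0$ that are shared by all links. To accommodate it, we fix a polynomial $\Theta(z)=\prod_n(1+z/\lambda_n)$. When no rates are known, $\Theta=1$, and this is the main case.

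\begin{definition}
A tuple $\bF\in\mathcal F^N$ is $k$-coprime if, at each point of $\mathbb{C}$, at most $k$ of the functions $\Theta M_1,\dots,\Theta M_N$ have a zero or a pole. We say coprime for $1$-coprime.
\end{definition}

Some restriction of this kind is unavoidable. If $Y_1=X_1+X_2$ and $Y_2=X_1+X_3$, the marginals do not change when the first link is given zero delay and the other two are given the distributions $G_1$ and $G_2$.

For rates of convergence we need a quantitative version.

\begin{definition}
For $B,\rho\ge1$ and $\kappa\ge0$, the class $\mathcal C(B,\rho,\kappa)$ consists of the tuples for which $\Theta M_j=P_j/Q_j$ with $P_j,Q_j$ entire and
\begin{enumerate}
\item[(C1)] $|P_j(z)|,|Q_j(z)|\le e^{B\wz}$ for all $j$ and $z$;
\item[(C2)] at each $z$, at most one of the $2N$ numbers $|P_j(z)|,|Q_j(z)|$ is less than $e^{-B\wz}$;
\item[(C3)] $M_j(t)\ge e^{-B}(1+t)^{-\kappa}$ for all $j$ and $t\ge0$.
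\end{enumerate}
\end{definition}

These classes increase with each parameter and consist of coprime tuples. For $\kappa=0$, condition (C3) says that each link has zero delay with probability at least $e^{-B}$. Taking $\kappa>0$ admits continuous distributions.

\section{Distributions with meromorphic MGFs}\label{sec:class}
The class $\mathcal F$ contains every distribution with a rational MGF. It also contains every $F$ whose support starts at zero and for which, for all $K>0$, $1-F(u)=O(e^{-Ku\log u})$. Indeed, $M$ is then entire and $\log M(-r)=O(e^{r/K})$ for every $K$. By the sum and product inequalities for $T$, the class is closed under finite mixtures and convolutions.

We first show that a member of $\mathcal F$ is determined by its zeros and poles. The following estimate will also be used for the rates.

\begin{lemma}\label{lem:harm}
Let $M$ be an MGF, let $x=\Re z>0$ and put $t=|z|^2/x$. If $h$ is holomorphic and $|e^hM|\le2$ in the disc $|\zeta-t|<t$, then
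\[
\Re h(z)\le\frac{4|z|^2}{x^2}\log\frac2{M(t)} .
\]
\end{lemma}
\begin{proof}
Let $q=|z-t|$, so that $q^2=t^2-|z|^2$, and let $q<t'<t$. On the circle $|\zeta-t|=t'$ we have $\Re h\le\log(2/|M|)$. The right side is non-negative, and its mean is at most $\log(2/M(t))$ by Jensen's formula. The Poisson kernel at $z$ is at most $(t'+q)/(t'-q)$. Let $t'\to t$ and use $(t+q)/(t-q)\le4t^2/|z|^2=4|z|^2/x^2$.
\end{proof}

\begin{lemma}\label{lem:div}
If $F,\tilde F\in\mathcal F$ and their MGFs have the same zeros and poles, with multiplicities, then $F=\tilde F$.
\end{lemma}
\begin{proof}
Write $\tilde M=e^hM$ with $h$ entire and $h(0)=0$. We have
\[
\max_{\D_r}\Re h\le3T(2r,e^h)\le 3T(2r,M)+3T(2r,\tilde M)+O(1)\le e^{o(r)} .
\]
By the Borel--Carath\'eodory inequality, $h$ and $h'$ have exponential type zero.

Put $\psi(t)=\log\bigl(2/\min\{M(t),\tilde M(t)\}\bigr)$. Since $M(t)\ge F(u)e^{-tu}$ for every $u>0$, and similarly for $\tilde M$, we have $\psi(t)=o(t)$. Lemma~\ref{lem:harm}, applied to $(h,M)$ and to $(-h,\tilde M)$, gives
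\begin{equation}\label{eq:reh}
|\Re h(z)|\le\frac{4|z|^2}{x^2}\,\psi\Bigl(\frac{|z|^2}{x}\Bigr),\qquad x=\Re z>0 .
\end{equation}
Thus $\Re h=O(|z|^4)$ for $x\ge1$. By the gradient estimate for harmonic functions, $h'=O(|z|^4)$ on the line $x=2$. An entire function of exponential type zero with polynomial growth on a line is a polynomial \cite[\S6.2]{Boas}. So $h$ is a polynomial. In the sector $|\arg z|\le\pi/3$, \eqref{eq:reh} gives $\Re h(z)=o(|z|)$. Hence $h$ is constant, and $h=0$.
\end{proof}

We next show that coprimality is generic. The tool is the following.

\begin{lemma}\label{lem:gen}
Let $f_1,g_1,f_2,g_2$ be entire, with $\bigl|\log\max\{|f_l|,|g_l|\}\bigr|\le B_0\wz$ for $l=1,2$. For each $K\ge1$ there is $B=B(B_0,\rho,K)$ with the following property. For every $R\ge0$, the set of $(a_1,a_2)\in[-1,1]^2$ such that
\[
\max_{l=1,2}|f_l(z)-a_lg_l(z)|<e^{-B\wz}\quad\text{for some }|z|\ge R
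\]
has area at most $e^{-K(1+R)^\rho}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

For a CDF $F$ with MGF $M$ and for $a,b\in[0,1)$, let $F^{a,b}$ be the CDF with MGF
\[
M^{a,b}=\frac{a+M}{1+a}\cdot\frac{1-b}{1-bM}.
\]
In words, the delay is skipped with probability $a/(1+a)$, and a geometric number of independent repetitions is added. The total variation distance between $F^{a,b}$ and $F$ is at most $a+b$.

\begin{proposition}\label{prop:gen}
Let $\Theta=1$ and let $F_1,\dots,F_N\in\mathcal F$ be arbitrary, possibly all equal. For almost every $(a_j,b_j)_{j\in[N]}$, the tuple $(F_j^{a_j,b_j})_{j\in[N]}$ has the following properties.
\begin{enumerate}
\item It is coprime.
\item If $M_j=P_j/Q_j$ with $P_j,Q_j$ entire and $\bigl|\log\max\{|P_j|,|Q_j|\}\bigr|\le B_0\wz$, then it lies in $\mathcal C(B,\rho,0)$ for some $B$.
\end{enumerate}
If all $Q_j=1$, the second statement also holds with all $b_j=0$, for almost every $(a_j)$.
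\end{proposition}
\begin{proof}
For $a,b>0$, $F^{a,b}$ has an atom at zero and its MGF is a M\"obius transform of $M$. So it belongs to $\mathcal F$. Its zeros are the points where $M=-a$ and its poles are the points where $M=1/b$. Once $(a_l,b_l)$ is fixed, link $l$ has countably many zeros and poles. Avoiding them excludes only countably many values of $a_j$ and of $b_j$ for $j\ne l$. Fubini's theorem gives the first statement.

For the second, take the numerator $(1-b_j)(P_j+a_jQ_j)$ and the denominator $(1+a_j)(Q_j-b_jP_j)$. Conditions (C1) and (C3) hold for large $B$. Condition (C2) can be checked one pair of functions at a time. For the two functions of one link, it holds because they are the image of $(P_j,Q_j)$ under an invertible linear map. For functions of different links, apply Lemma~\ref{lem:gen} with $R=0$ and let $K\to\infty$. If $Q_j=1$ and $b_j=0$, the denominators are constants and only the numerators need checking.
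\end{proof}

The hypothesis of the second statement holds with $\rho=1$ for bounded delays, for rational MGFs, and for their finite mixtures and convolutions. In these cases $Q_j$ can be taken to be a polynomial with no zero in common with $P_j$. It holds with $Q_j=1$ and $\rho=\beta/(\beta-1)$ for tails $O(e^{-cu^\beta})$, $\beta>1$.

\section{Distribution tomography scheme}\label{sec:scheme}
We begin with the ideal case, in which $\bG$ is known exactly. We then bound the effect of an error in $\bG$, and finally turn this bound into an optimal estimator.

\subsection{Matching zeros and poles}
\begin{theorem}\label{thm:id}
The following statements hold.
\begin{enumerate}
\item The map $\bF\mapsto\bG$ is injective on $k$-coprime tuples if and only if $A$ is $k$-identifiable.
\item Let $\Theta=1$. Among $1$-identifiable matrices with $m$ rows and coprime tuples in which no delay is identically zero, $\bG$ determines $N$, $A$ and $\bF$ up to a relabelling of the links.
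\item Let $\Theta=1$ and $\tau>0$. If the growth condition in $\mathcal F$ is relaxed to $\log^+T(r,M)\le\tau r+O(1)$, then injectivity on coprime tuples fails for every $A$ of rank less than $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $A$ be $k$-identifiable, and let $\bF,\tilde\bF$ be $k$-coprime with $\bG=\tilde\bG$. Fix $z$. Let $v_j$ and $\tilde v_j$ be the orders of $\Theta M_j$ and $\Theta\tilde M_j$ at $z$, poles being counted negatively. By \eqref{eq:prod} and analytic continuation, $A(v-\tilde v)=0$. The vector $v-\tilde v$ has at most $2k$ nonzero entries, so $v=\tilde v$, as in the usual uniqueness argument of sparse recovery. Since $z$ was arbitrary, Lemma~\ref{lem:div} gives $\bF=\tilde\bF$.

Conversely, if $A$ is not $k$-identifiable, there are distinct integer vectors $v,\tilde v$, each with at most $k$ nonzero entries, such that $Av=A\tilde v$. For $0<a<b$, let
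\[
\phi_{a,b}(z)=\frac{1+z/b}{1+z/a}=\exp\int_0^\infty(e^{-zu}-1)\,\ell_{a,b}(u)\,du,\qquad \ell_{a,b}(u)=\int_a^be^{-su}\,ds .
\]
This is the MGF of a compound Poisson law. Choose numbers $a_j<b_j$ and $b_{jn}$, all distinct and larger than every $\lambda_n$, and then $c$ larger than all of them. Put
\[
M_j=\phi_{a_j,b_j}\;\phi_{c,c+\delta}^{\,v_j}\;\prod_n\phi_{\lambda_n,b_{jn}},
\]
and define $\tilde M_j$ in the same way from $\tilde v$. For small $\delta>0$ these are MGFs, because
\[
\ell_{a_j,b_j}(u)+v_j\ell_{c,c+\delta}(u)\ge(b_j-a_j-|v_j|\delta)e^{-cu}\ge0 .
\]
They are rational. Within either tuple, the only points at which two of the functions $\Theta M_j$ have a zero or pole are $-c$ and $-c-\delta$, and at most $k$ links are involved. So the two tuples are $k$-coprime and distinct, while $\bG=\tilde\bG$.

2. Let $A^*$ have all $2^m-1$ nonzero binary vectors as its columns. It is $1$-identifiable. Any admissible pair $(A,\bF)$ becomes a coprime tuple for $A^*$ when the missing columns are given zero delay. By part 1, $\bG$ determines this tuple. Its entries with nonzero delay give the columns of $A$ and their distributions.

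3. Take a real vector $v$ with $Av=0$ and $\max_j|v_j|=1$. Let $X_j/\tau$ be Poisson with mean $2+v_j$, and $\tilde X_j/\tau$ Poisson with mean $2-v_j$. The MGFs have no zeros or poles and satisfy the relaxed condition, and $\bG=\tilde\bG$.
\end{proof}

\subsection{Stability}
For the rest of this section, $A$ is $1$-identifiable and $\mathcal C=\mathcal C(B,\rho,\kappa)$. Positive constants $C,c,c_0$, and the meaning of ``small'' and ``large'', depend only on $A,\Theta,B,\rho$ and $\kappa$. Let
\[
\omega(L)=\frac{(1+\kappa\log\log L)\log\log L}{(\log L)^{1/\rho}} .
\]
Since $P_j(0)=Q_j(0)$, condition (C2) gives $|P_j(0)|=|Q_j(0)|\ge e^{-B}$. By (C1), $M_j$ is then holomorphic and uniformly bounded on a fixed disc around the origin. Hence
\begin{equation}\label{eq:mom}
\mathbb{E}X_j^3\le C\quad\text{throughout }\mathcal C .
\end{equation}

Zeros of high multiplicity are very sensitive to noise, so the preceding proof cannot simply be perturbed. We use Bezout identities in place of the matching of zeros. They show that $\tilde M_j$ is nearly a zero-free multiple of $M_j$ on a large half-disc.

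\begin{lemma}\label{lem:unit}
There is $c_0>0$ such that the following holds for small $\epsilon>0$ and $R=(c_0\log(1/\epsilon))^{1/\rho}$. If $\bF,\tilde\bF\in\mathcal C$ and $\|\bG-\tilde\bG\|\le\epsilon$, then for each $j$ there is a holomorphic function $h$ on $\D_{2R}$ with $h(0)=0$, $|h|\le CR^\rho$ and
\begin{equation}\label{eq:unit}
|\tilde M_j-e^hM_j|+|M_j-e^{-h}\tilde M_j|\le\epsilon^{1/4}\quad\text{on }\D_{2R}^+ .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:unit}.
\end{proof}

The next result is the quantitative form of Lemma~\ref{lem:div}.

\begin{lemma}\label{lem:slow}
In the setting of Lemma~\ref{lem:unit}, put $r=R/\log R$ and $\Lambda=1+\kappa\log R$. Then $|h'|\le C\Lambda/r$ on $\D_r$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

\begin{theorem}\label{thm:stab}
For small $\epsilon>0$, if $\bF,\tilde\bF\in\mathcal C$ and $\|\bG-\tilde\bG\|\le\epsilon$, then $\|\bF-\tilde\bF\|\le C\omega(1/\epsilon)$.
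\end{theorem}
\begin{proof}
Fix $j$ and drop it from the notation. Put $s=r/\Lambda$. Then $1/s\le C\omega(1/\epsilon)$, and $|h|\le C$ on $\D_s$ by Lemma~\ref{lem:slow}.

Fix a smooth $\chi$, supported in $[-\frac12,\frac12]$, with $\chi(0)=1$. Let $K$ and $\tilde K$ be the functions whose Fourier transforms, taken with kernel $e^{-\ii yu}$, are $\chi(y/s)e^{h(\ii y)}$ and $\chi(y/s)$. Both have integral one. By Cauchy's estimates, the first three derivatives of $y\mapsto\chi(y)e^{h(\ii sy)}$ are bounded by $C$. Hence $|K(u)|,|\tilde K(u)|\le Cs(1+s|u|)^{-3}$. Since $\|F-F(\cdot-u)\|_{L^1}=|u|$ for any CDF, the function $\Delta=\tilde F*\tilde K-F*K$ satisfies
\begin{equation}\label{eq:smooth}
\|\Delta-(\tilde F-F)\|_{L^1(\mathbb{R})}\le\int|u|\bigl(|K(u)|+|\tilde K(u)|\bigr)\,du\le C/s .
\end{equation}

The Fourier transform of $\Delta'$ is $\chi(y/s)(\tilde M-e^hM)(\ii y)$. So $|\Delta'|\le Cs\epsilon^{1/4}$ by \eqref{eq:unit}. Both CDFs vanish on the negative axis, and therefore \eqref{eq:smooth} gives
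\[
\int_0^R|\Delta|\le\int_{-R}^0|\Delta|+CR^2s\epsilon^{1/4}\le C/s .
\]
Using \eqref{eq:smooth} once more, $\int_0^R|\tilde F-F|\le C/s$. Finally, $\int_R^\infty|\tilde F-F|\le C/R^2\le C/s$ by \eqref{eq:mom}.
\end{proof}

\subsection{Estimation at the optimal rate}
Let $\hat\bG$ be the tuple of empirical CDFs. The Wasserstein space is separable, so we may fix a dense sequence in $\mathcal C$. Say that a member of this sequence \emph{fits} if its path marginals are within $L^{-1/4}$ of $\hat\bG$. The estimator $\hat\bF$ is the first member that fits, or the first member of the sequence if none does.

\begin{theorem}\label{thm:rate}
Let $A$ be $1$-identifiable.
\begin{enumerate}
\item For large $L$, $\sup_{\bF\in\mathcal C}\mathbb{E}\|\hat\bF-\bF\|\le C\omega(L)$. No assumption is needed on the dependence between samples from different paths.
\item Suppose that $\Theta=1$, that $A$ has rank less than $N$, and that samples from different paths are independent. There is $B^*(\rho)$ such that, for $B\ge B^*(\rho)$ and large $L$, every estimator $\check\bF$ satisfies $\sup_{\bF\in\mathcal C}\mathbb{E}\|\check\bF-\bF\|\ge c\,\omega(L)$.
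\item There is an estimator, not depending on $B,\rho$ or $\kappa$, that converges in probability to $\bF$ for every $\bF\in\bigcup_{B,\rho,\kappa}\mathcal C(B,\rho,\kappa)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By \eqref{eq:mom},
\[
\mathbb{E}\int_0^\infty|\hat G_i-G_i|\le L^{-1/2}\int_0^\infty\sqrt{1-G_i}\le CL^{-1/2}.
\]
So the event $\mathcal A=\{\|\hat\bG-\bG\|\le\frac12L^{-1/4}\}$ has probability at least $1-CL^{-1/4}$. The map $\bF\mapsto\bG$ is $N$-Lipschitz, so on $\mathcal A$ some member of the sequence fits. The path marginals of any member that fits are then within $2L^{-1/4}$ of $\bG$. Theorem~\ref{thm:stab} bounds the error by $C\omega(L^{1/4}/2)\le C\omega(L)$. Outside $\mathcal A$, the error is at most $C$ by \eqref{eq:mom}.

2. See Appendix~\ref{app:low}.

3. Use the estimator for $\mathcal C(n,n,n)$, where $n$ is the least positive integer for which some member of the corresponding sequence fits. If there is no such $n$, output any fixed tuple. Suppose that $\bF\in\mathcal C(n_0,n_0,n_0)$. On $\mathcal A$ we have $n\le n_0$, so the output fits and lies in $\mathcal C(n_0,n_0,n_0)$. Apply Theorem~\ref{thm:stab} to this class.
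\end{proof}

When $\Theta=1$, adding links with zero delay preserves (C1)--(C3). Parts 1 and 3 may therefore be applied to the matrix $A^*$ from the proof of Theorem~\ref{thm:id}. In this way the same rate is attained without knowledge of $A$.

\section{Rational MGFs}\label{sec:rat}
Suppose now that $\bF$ is coprime and all the MGFs are rational. Write $\Theta M_j=P_j/Q_j$ in lowest terms, with $P_j(0)=Q_j(0)=1$. The degrees are unknown. By coprimality,
\[
\Theta^{N_i}M_{Y_i}=\Pi_i/\Xi_i,\qquad\Pi_i=\prod_{j\in p_i}P_j,\qquad\Xi_i=\prod_{j\in p_i}Q_j,
\]
is also in lowest terms. There are finitely many zeros and poles, and they can be matched directly.

\begin{algorithm}[Tomography by root matching]\label{alg}\leavevmode

\noindent\emph{Phase 1: Fit each path.} For each $i\in[m]$, let $\hat M_{Y_i}$ be the empirical MGF.
\begin{enumerate}
\item For $n=0,1,\dots$, minimize the quadratic form
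\[
J_n(f,g)=\sum_{t=1}^Le^{-t}\bigl(f(t)-g(t)\Theta(t)^{N_i}\hat M_{Y_i}(t)\bigr)^2
\]
over pairs of real polynomials of degree at most $n$ whose joint coefficient vector has length one. Stop as soon as the minimum is at most $L^{-1/2}$.
\item Delete the coefficients of the minimizer that are smaller than $L^{-1/4}$ in absolute value. Rescale each of the two polynomials to have constant term one, and call them $\hat\Pi_i$ and $\hat\Xi_i$. If this is impossible, set both equal to $1$.
\end{enumerate}
\noindent\emph{Phase 2: Match the roots.} For each $j\in[N]$, choose $i$ with $j\in p_i$.
\begin{enumerate}
\item For each root $\zeta$ of $\hat\Pi_i$, form the binary vector that records which of $\hat\Pi_1,\dots,\hat\Pi_m$ have a root within $1/\log L$ of $\zeta$.
\item Set $\hat P_j(z)=\prod(1-z/\zeta)$. The product runs, with multiplicity, over the roots whose vector is column $j$ of $A$.
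\item Obtain $\hat Q_j$ from $\hat\Xi_1,\dots,\hat\Xi_m$ in the same way.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rat}
If $A$ is $1$-identifiable and $\bF$ is a coprime tuple with rational MGFs, then the coefficients of $\hat P_j-P_j$ and $\hat Q_j-Q_j$ are $O_P(L^{-1/2})$ for every $j$.
\end{theorem}
\begin{proof}
Fix $i$ and let $n_i=\max\{\deg\Pi_i,\deg\Xi_i\}$. Define $J_n^*$ like $J_n$, but with the true MGF and with the sum over all $t\ge1$. Each $\hat M_{Y_i}(t)$ is unbiased with variance at most $1/L$. So for fixed $n$, the matrices of $J_n$ and $J_n^*$ differ by $O_P(L^{-1/2})$.

Now $J_n^*(f,g)=0$ exactly when $f\Xi_i=g\Pi_i$, that is, when $(f,g)$ is a polynomial multiple of $(\Pi_i,\Xi_i)$. Thus $J_n^*$ is positive definite for $n<n_i$ and has a one-dimensional kernel for $n=n_i$. Also, $J_{n_i}(\Pi_i,\Xi_i)=O_P(1/L)$. With probability tending to one, Phase 1 therefore stops at $n_i$. Perturbation of a simple eigenvalue shows that the minimizer is within $O_P(L^{-1/2})$ of the kernel. So, with probability tending to one, the deletion step removes exactly the coefficients whose true value is zero. Hence $\hat\Pi_i$ and $\hat\Xi_i$ have the correct degrees and errors $O_P(L^{-1/2})$.

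Their roots then converge at a rate that is a fixed negative power of $L$. A root of $P_j$ is a root of $\Pi_i$ exactly when $j\in p_i$, and the columns of $A$ are distinct. So, with probability tending to one, Phase 2 selects exactly the roots that converge to those of $P_j$.

It remains to see that the factors inherit the rate of the product. Consider multiplication of polynomials, indexed by $j\in p_i$, of degree at most $\deg P_j$ and with constant term one. Its derivative at $(P_j)$ sends $(\delta_j)$ to $\sum_j\delta_j\Pi_i/P_j$. If this vanishes, coprimality gives $P_j\mid\delta_j$. Since $\deg\delta_j\le\deg P_j$ and $\delta_j(0)=0$, it follows that $\delta_j=0$. The domain and the target have the same dimension, so the inverse function theorem gives the claim. The same argument applies to the $Q_j$.
\end{proof}

We now specialize to the model of \cite{Thoppe}, in which $F_j(u)=\sum_{n=1}^{d+1}w_{jn}(1-e^{-\lambda_nu})$ with known distinct rates. Taking $\Theta=\prod_{n=1}^{d+1}(1+z/\lambda_n)$ gives $Q_j=1$ and
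\begin{equation}\label{eq:GH}
P_j(z)=\sum_{n=1}^{d+1}w_{jn}\prod_{l\ne n}\Bigl(1+\frac z{\lambda_l}\Bigr),\qquad
w_{jn}=\frac{P_j(-\lambda_n)}{\prod_{l\ne n}(1-\lambda_n/\lambda_l)} .
\end{equation}
This is an affine bijection between complex weight vectors with sum one and polynomials of degree at most $d$ with constant term one. The tuple is coprime whenever the pairwise resultants of the $P_j$ are nonzero, which excludes only a proper algebraic set of weights. For all remaining weights, Theorem~\ref{thm:rat} and \eqref{eq:GH} give estimates with error $O_P(L^{-1/2})$.

The same bijection describes the elementary polynomial system (EPS) of \cite[\S4.1]{Thoppe}. By its construction, the solutions of the EPS of path $i$ are the $N_i$-tuples of complex weight vectors for which the product of the corresponding transforms is $M_{Y_i}$. Let $\mathcal M_i$ be the set of weight vectors that occur in these solutions. Let $\mathcal I_i\subset\mathcal M_i$ consist of those that are not the true weights of a link in $p_i$. The separation condition assumed in \cite[\S4.2]{Thoppe} is
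\begin{equation}\label{eq:sep}
\mathcal I_i\cap\mathcal M_{i'}=\emptyset\qquad\text{for all }i\ne i' .
\end{equation}

\begin{proposition}\label{prop:eps}
Suppose that $P_1\cdots P_N$ has $dN$ distinct roots, as it does outside a proper algebraic set of weights. Then the EPS of path $i$ has exactly $(dN_i)!/(d!)^{N_i}$ solutions. Condition \eqref{eq:sep} holds if and only if $d=1$ or no two paths share more than one link.
\end{proposition}
\begin{proof}
By \eqref{eq:GH}, the solutions are the ordered factorizations of $\Pi_i$ into $N_i$ polynomials of degree at most $d$ with constant term one. These correspond to the ordered partitions of its $dN_i$ roots into sets of size $d$, which gives the count. It follows that $\mathcal M_i$ corresponds to the $d$-subsets of the roots of $\Pi_i$. Hence $\mathcal I_i\cap\mathcal M_{i'}$ corresponds to the $d$-subsets of the roots of $\prod_{j\in p_i\cap p_{i'}}P_j$ that are not the root set of a single $P_j$. Such a subset exists exactly when $d\ge2$ and $|p_i\cap p_{i'}|\ge2$.
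\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}[A GH network]
The first experiment of \cite{Thoppe} has rates $5,3,1$ and paths $\{1,2\}$ and $\{1,3\}$. Formula \eqref{eq:GH} gives the following.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Link & Weights & $15P_j(z)$ & Roots\\ \hline
1 & $(0.17,0.80,0.03)$ & $3.28z^2+18.04z+15$ & $-1.0210,\ -4.4790$\\
2 & $(0.13,0.47,0.40)$ & $2.46z^2+14.26z+15$ & $-1.3808,\ -4.4159$\\
3 & $(0.80,0.15,0.05)$ & $4.50z^2+19.10z+15$ & $-1.0403,\ -3.2041$\\ \hline
\end{tabular}
\end{center}
Proposition~\ref{prop:eps} predicts six solutions per path, as found there. For instance, the spurious solution $(0.1933,0.7768)$ reported for the first path comes from the mixed pair of roots $\{-1.0210,-4.4159\}$. Condition \eqref{eq:sep} holds because the paths share only one link. In the binary tree with seven links and four leaves, the paths to two sibling leaves share two links. There \eqref{eq:sep} fails for generic weights whenever $d\ge2$, while Theorem~\ref{thm:rat} still applies.
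\end{example}

\begin{example}[M/G/1 links]
Let $X_j$ be the stationary waiting time of an M/G/1 queue with load $b_j$ and an arbitrary bounded service time. By the Pollaczek--Khinchine formula, $M_j=(1-b_j)/(1-b_jS_j)$, where $S_j$ is the MGF of the residual service time. Apply Lemma~\ref{lem:gen} to the pairs $(1,S_j)$. For almost every vector of loads, the tuple lies in $\mathcal C(B,1,0)$ for some $B$, even if all links have the same service distribution. On any $1$-identifiable network, the waiting time distributions can then be estimated consistently from unicast probes, with no knowledge of the loads or the service distributions.
\end{example}

\section{Discussion}\label{sec:disc}
For coprime links, distinct nonzero columns are exactly what GNT requires, and no parametric model is needed. The cost of dropping the model is the change from the rate $L^{-1/2}$ to a logarithmic one. Theorem~\ref{thm:rate} shows that this cost cannot be avoided when $A$ is rank-deficient.

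Some questions remain. Our uniqueness statements compare coprime tuples with coprime tuples, and they do not cover heavy tails or MGFs with branch points. Consistency is proved on the union of the classes $\mathcal C(B,\rho,\kappa)$, which is smaller than the set of all coprime tuples. The nonparametric estimator is not claimed to be computationally efficient, and we have not tracked how the constants depend on the size of the network.

\appendix
\section{Generic coprimality}\label{app:gen}
We prove Lemma~\ref{lem:gen}. For an integer $n>R$, put
\[
W=(1+n)^\rho,\qquad H=\exp(2^\rho B_0W),\qquad\delta=\exp(-2^{-\rho-1}BW).
\]
On $\D_n$, the four functions and their first two derivatives are bounded by $2H$, and $\max\{|f_l|,|g_l|\}\ge1/H$. For $a\in[-1,1]^2$, call $(a,z)$ \emph{bad} if $n-1\le|z|<n$ and $|f_l(z)-a_lg_l(z)|\le\delta^2$ for $l=1,2$. On this annulus $e^{-B\wz}\le\delta^2$, so it suffices to bound the area of the set of $a$ that occur in bad pairs. For large $B$ we have $\delta^2\le1/(2H)$, and then $|g_l(z)|\ge1/(2H)$ at every bad pair.

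Cover the annulus by $O(n^2\delta^{-2})$ cells of diameter $\delta$. In a cell that contains a bad pair, fix one, say $(a,z)$. For any other bad pair $(a',z')$ in the cell, Taylor's formula gives
\begin{align*}
(a_l'-a_l)g_l(z')&=(f_l-a_lg_l)(z')-(f_l-a_l'g_l)(z')\\
&=(f_l-a_lg_l)'(z)\,(z'-z)+O(H\delta^2).
\end{align*}
Since $1/g_l(z')=1/g_l(z)+O(H^3\delta)$, we obtain
\[
a_l'-a_l=\gamma_l(z'-z)+O(H^4\delta^2),
\]
where $\gamma_l=O(H^2)$ depends only on the fixed pair. By symmetry, assume $|\gamma_2|\le|\gamma_1|$. Reading $0/0$ as $0$, we get
\[
a_1'-a_1=O(H^4\delta),\qquad a_2'-a_2=\Re(\gamma_2/\gamma_1)\,(a_1'-a_1)+O(H^4\delta^2).
\]
So $a'$ lies in a parallelogram of area $O(H^8\delta^3)$. The annulus thus contributes area $O(n^2H^8\delta)$. If $B$ is large in terms of $B_0,\rho$ and $K$, this is at most $e^{-(K+1)W}$ for all $n\ge1$. Summing over $n>R$ completes the proof.\qed

\section{Approximate factorization}\label{app:unit}
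We prove Lemma~\ref{lem:unit}. Here $H$ denotes a quantity of the form $e^{CR^\rho}$, where $C$ may change from line to line but does not depend on $c_0$. Thus $H=\epsilon^{-Cc_0}$. Only finitely many such quantities occur, so we can take $c_0$ small enough that each satisfies $H\epsilon^{1/2}\le\epsilon^{1/4}$.

\medskip\noindent\emph{Step 1: Continue the path relations.} Define the entire functions
\[
\alpha_i=\prod_{l\in p_i}P_l\tilde Q_l,\qquad\beta_i=\prod_{l\in p_i}\tilde P_lQ_l,\qquad E_i=\alpha_i-\beta_i .
\]
Then $E_i=\Theta^{N_i}(M_{Y_i}-\tilde M_{Y_i})\prod_{l\in p_i}Q_l\tilde Q_l$. Integration by parts gives $|M_{Y_i}(z)-\tilde M_{Y_i}(z)|\le|z|\epsilon$ for $\Re z\ge0$. So $|E_i|\le H\epsilon$ for $|z-8R|\le8R$, while $|E_i|\le H$ for $|z-8R|\le32R$. Hadamard's three circles theorem, with middle radius $16R$, gives
\begin{equation}\label{eq:E}
|E_i|\le H\epsilon^{1/2}\quad\text{on }\D_{8R}.
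\end{equation}

\noindent\emph{Step 2: Construct Bezout identities.} For $a\in[2N]$, let $f_a$ be the product of all entries of the list $P_1,\dots,P_N,Q_1,\dots,Q_N$ except the $a$th. By (C1) and (C2), $1/H\le\max_a|f_a|\le H$ on $\D_{9R}$. We claim that there are holomorphic functions $c_a$ with
\begin{equation}\label{eq:bez}
\sum_ac_af_a=1,\qquad|c_a|\le H\quad\text{on }\D_{6R}.
\end{equation}
We follow the method of \cite{Hormander}. Let $\varphi_a=\bar f_a/\sum_b|f_b|^2$. Then $\sum_a\varphi_af_a=1$, $\sum_af_a\bar\partial\varphi_a=0$, and $|\varphi_a|,|\bar\partial\varphi_a|\le H$ on $\D_{8R}$. Let $u_{ab}$ be the Cauchy transform of $\varphi_a\bar\partial\varphi_b$ over $\D_{8R}$. It satisfies $|u_{ab}|\le H$, and $\bar\partial u_{ab}=\varphi_a\bar\partial\varphi_b$ in the interior. Put
\[
c_a=\varphi_a+\sum_b(u_{ab}-u_{ba})f_b .
\]
By antisymmetry, $\sum_ac_af_a=1$. The two identities for the $\varphi_a$ give $\bar\partial c_a=0$. This proves \eqref{eq:bez}. Define $\tilde f_b$ and $\tilde c_b$ in the same way.

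\medskip\noindent\emph{Step 3: Use $1$-identifiability.} Treat $P_l,Q_l,\tilde P_l,\tilde Q_l$ as $4N$ indeterminates over $\mathbb{Z}$, and let $I$ be the ideal generated by $P_j,E_1,\dots,E_m$. We claim that every monomial $\mu=\tilde P_jf_a\tilde f_b$ belongs to $I$.

If $j\in p_i$, then $P_j\mid\alpha_i$, and so $\beta_i\in I$. Column $j$ is nonzero, so such an $i$ exists. It follows that $\prod_{l=1}^N\tilde P_lQ_l\in I$. There are now three cases.
\begin{enumerate}
\item The product $f_a$ does not omit $P_j$. Then $P_j\mid\mu$.
\item The product $f_a$ omits $P_j$, and $\tilde f_b$ omits $\tilde P_j$ or some $\tilde Q_l$. Then $\prod_l\tilde P_lQ_l$ divides $\mu$.
\item The product $f_a$ omits $P_j$, and $\tilde f_b$ omits $\tilde P_{j'}$ with $j'\ne j$. The columns are distinct, so some $p_i$ contains exactly one of $j$ and $j'$. If it contains $j$, then $\beta_i\mid\mu$ and $\beta_i\in I$. If it contains $j'$, then $\alpha_i\mid\mu$, and $\mu$ is congruent modulo $E_i$ to the monomial $\mu\beta_i/\alpha_i$. This monomial is divisible by $\prod_l\tilde P_lQ_l$.
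\end{enumerate}
The claim follows. So each $\mu$ is a combination of $P_j,E_1,\dots,E_m$ whose coefficients are polynomials depending only on $A$. Insert these expressions into $\tilde P_j=\sum_{a,b}c_a\tilde c_b\tilde P_jf_a\tilde f_b$. By (C1), \eqref{eq:E} and \eqref{eq:bez},
\[
\tilde P_j=UP_j+O(H\epsilon^{1/2})\quad\text{on }\D_{6R},
\]
with $U$ holomorphic and $|U|\le H$.

Exchanging the two tuples, or exchanging the letters $P$ and $Q$, only changes the signs of the $E_i$. The three corresponding relations therefore hold as well. Put $f=P_j\tilde Q_j$ and $g=\tilde P_jQ_j$. Multiplying the relations in pairs gives holomorphic functions $V,\tilde V$, bounded by $H$, with
\begin{equation}\label{eq:V}
g=Vf+O(H\epsilon^{1/2}),\qquad f=\tilde Vg+O(H\epsilon^{1/2})\quad\text{on }\D_{6R}.
\end{equation}

\noindent\emph{Step 4: Take a logarithm.} By \eqref{eq:V}, $|(V\tilde V-1)f|\le H\epsilon^{1/2}$ on $\D_{6R}$. Enlarge $H$ so that also $|f|\le H$ there. On the boundary circle,
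\[
\log|V\tilde V-1|\le\log\epsilon^{1/2}+\log(H/|f|).
\]
The last term is non-negative, and its mean is at most $\log(H/|f(0)|)\le\log H+2B$. The Poisson kernel of $\D_{6R}$ is at most $3$ at points of $\D_{3R}$. By subharmonicity, $|V\tilde V-1|\le H\epsilon^{1/2}\le\frac12$ on $\D_{3R}$. Hence $1/H\le|V|\le H$ there. Write $V/V(0)=e^h$ with $h(0)=0$. The Borel--Carath\'eodory inequality gives $|h|\le CR^\rho$ on $\D_{2R}$.

On $\D_{2R}^+$ we have $|\Theta|\ge1$ and $|P_j|\le|\Theta Q_j|$. So $|\Theta Q_j|\ge\max\{|P_j|,|Q_j|\}\ge1/H$ by (C2), and similarly for $\tilde Q_j$. Since $|\Theta|\le H$, it follows that $|\Theta Q_j\tilde Q_j|\ge1/H$. Dividing the first relation of \eqref{eq:V} by this function gives
\[
\tilde M_j=VM_j+O(H\epsilon^{1/2})\quad\text{on }\D_{2R}^+ .
\]
At the origin this reads $V(0)=1+O(H\epsilon^{1/2})$, so $V$ may be replaced by $e^h$. As $|e^{-h}|\le H$, the left side of \eqref{eq:unit} is at most $H\epsilon^{1/2}\le\epsilon^{1/4}$.\qed

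\section{Growth of the zero-free factor}\label{app:slow}
We prove Lemma~\ref{lem:slow}. Write $x=\Re z$. By \eqref{eq:unit}, both $|e^hM_j|$ and $|e^{-h}\tilde M_j|$ are at most $2$ on $\D_{2R}^+$. Lemma~\ref{lem:harm} and (C3) give
\[
|\Re h(z)|\le C\Lambda|z|^2/x^2\qquad\text{when }0<|z|^2\le Rx .
\]
If $0<|z|^2\le Rx/5$, this bound applies throughout the disc of radius $x/2$ around $z$. The gradient estimate then gives
\begin{equation}\label{eq:hp}
|h'(z)|\le C\Lambda|z|^2/x^3\qquad\text{when }0<|z|^2\le Rx/5 .
\end{equation}

Let $S=(R/5-r)/2$ and $z_0=r+S$. The circle $|z-z_0|=S$ has diameter $[r,R/5]$. For large $R$, the point $2r$ lies inside it at distance $r$ from it. So
\[
\phi(z)=\frac{h'(z)}{(z-2r)^2}
\]
is holomorphic on the annulus $S\le|z-z_0|\le2S$, which lies in $\D_R$.

On the inner circle, \eqref{eq:hp} applies, $x\ge r$ and $|z|\le3|z-2r|$. Hence $|\phi|\le C\Lambda r^{-3}$ there. On the outer circle, $|\phi|\le CR^\rho$ by Cauchy's estimate. If $z\in\D_r$, then $S\le|z-z_0|\le S+2r$, and so $\vartheta=\log_2(|z-z_0|/S)\le C/\log R$. The three circles theorem gives
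\[
|\phi(z)|\le C\Lambda r^{-3}\,(R^{\rho+3})^{\vartheta}\le C\Lambda r^{-3}.
\]
Multiplying by $|z-2r|^2\le9r^2$ completes the proof.\qed

\section{Lower bound}\label{app:low}
We prove part 2 of Theorem~\ref{thm:rate}. We truncate the Poisson example of Theorem~\ref{thm:id} and then perturb it so that it falls into $\mathcal C$. Let $L$ be large, and put
\[
R=(\log L)^{1/\rho},\qquad r=\frac{2R}{\log R},\qquad n=\Bigl\lceil\frac{6R^\rho}{\log R}\Bigr\rceil,\qquad\Lambda=1+\kappa\log(1+r).
\]
Take a real vector $v$ with $Av=0$ and $\max_j|v_j|=1$. For either choice of sign, let $\nu_j=\Lambda(2\pm v_j)/3\le\Lambda$. With $\xi=e^{-z/r}$, define
\[
S_j(z)=e^{-\nu_j}\sum_{q=0}^n\frac{(\nu_j\xi)^q}{q!},\qquad P_j=S_j+a_j,\qquad Q_j\equiv P_j(0),
\]
where $a_j\in[0,L^{-2}]$ will be chosen below. Then $P_j/Q_j$ is the MGF of a distribution on $\{0,1/r,\dots,n/r\}$. Call the two resulting tuples $\bF^+$ and $\bF^-$.

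\medskip\noindent\emph{Step 1: The tuples lie in $\mathcal C$.} For $|z|\le R$ we have $|\xi|\le R^{1/2}$, and
\begin{equation}\label{eq:tail}
\sum_{q\ge n}\frac{(\Lambda R^{1/2})^q}{q!}\le\Bigl(\frac{e\Lambda R^{1/2}}n\Bigr)^n\le R^{-n/3}\le L^{-2}.
\end{equation}
So $|Q_j-1|\le L^{-2}$ and $|P_j-e^{\nu_j(\xi-1)}|\le2L^{-2}\le\frac12e^{-R}$ on $\D_R$. By convexity,
\[
|\nu_j(\xi-1)|\le\Lambda(e^{|z|/r}-1)\le\Lambda R^{-1/2}|z|\le|z|\quad\text{on }\D_R .
\]
Therefore
\begin{equation}\label{eq:in}
\tfrac12e^{-|z|}\le|P_j(z)|\le2e^{|z|}\quad\text{on }\D_R .
\end{equation}
For $|z|\ge R$ we have $|S_j|\le e^{n|z|/r}\le e^{4|z|^\rho}$. Thus $|S_j|,|P_j|\le e^{5\wz}$ everywhere, and (C1) holds for $B\ge5$.

Apply Lemma~\ref{lem:gen} to the pairs $(S_j,-1)$ and $(S_l,-1)$, with $B_0=K=5$. Let $B^*(\rho)\ge5$ be the resulting constant. The pairs $(a_j,a_l)$ for which $|P_j|$ and $|P_l|$ are both below $e^{-B^*\wz}$ at some $|z|\ge R$ have area at most $L^{-5}$. The square $[0,L^{-2}]^2$ has area $L^{-4}$. For $L>N^2$, a union bound gives a choice of $(a_j)$ that avoids these sets for all $j\ne l$. Together with \eqref{eq:in}, this proves (C2).

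Adding mass at zero and truncating from above can only increase an MGF on the positive axis. So, for $t\ge0$,
\[
M_j(t)\ge e^{-\nu_j(1-e^{-t/r})}\ge e^{-\Lambda\min\{t/r,1\}}\ge e^{-1}(1+t)^{-\kappa},
\]
where the last step uses the concavity of $\log(1+t)$. This is (C3).

\medskip\noindent\emph{Step 2: The tuples are separated but cannot be distinguished.} By \eqref{eq:tail}, the mean delay of link $j$ is $(1+O(L^{-2}))\nu_j/r$. Choosing $j$ with $|v_j|=1$ gives
\[
\|\bF^+-\bF^-\|\ge\frac{\Lambda}{2r}\ge c\,\omega(L).
\]
Each link distribution is within $3L^{-2}$, in total variation, of the law of $1/r$ times a Poisson variable with mean $\nu_j$. These Poisson laws give the same path marginals for both signs, because $Av=0$. The laws of the full data under $\bF^+$ and $\bF^-$ are therefore within $6mN/L$ in total variation. By Le Cam's two-point argument, any estimator satisfies
\[
\mathbb{E}_+\|\check\bF-\bF^+\|+\mathbb{E}_-\|\check\bF-\bF^-\|\ge\Bigl(1-\frac{6mN}L\Bigr)\|\bF^+-\bF^-\| .
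\]
The lower bound follows.\qed

\end{document}
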